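# Periodic Neurons and Parallel Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to a constant factor in the running time, the power of recurrent neural networks that use division and the fractional part. Gavaldà and Siegelmann proved that these networks are polynomially related to unit-cost RAMs, and so accept PSPACE in polynomial time. We show that in time $O(t)$ they accept exactly the languages of uniform threshold circuits of depth $O(t)$ and size $2^{O(t)}$. Thus a fixed network simulates, with constant slowdown, a parallel machine with $2^{O(t)}$ processors, each having unit-cost multiplication and division. Nondeterministic space $t$ is simulated in time $O(t)$.

Very little is required of the activation function. The linear simulation works for every periodic function that agrees with a nonconstant polynomial on some interval. A quadratic simulation works for every periodic function that obeys a power law on one side of a single point. Invertibility and smoothness are not needed, and all weights other than that point are rational.

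Some condition is necessary. Unless PSPACE equals the counting hierarchy, polynomial-time networks fall short of PSPACE with the square wave, with a certain continuous periodic function, and with the fractional part in the absence of division.

## 1 Introduction

A sequential machine that handles very long numbers at unit cost can behave like a parallel computer. Results of this kind usually match sequential and parallel time up to a polynomial. That is enough to identify the problems solvable in polynomial time, but it does not say how much parallel work one arithmetic step is worth.

We study this question for analog recurrent neural networks. Such a network has finitely many neurons, updated by

$$x_i^+=\phi_i(\nu_i(x,u)),$$

where $u$ is the input, $\nu_i$ is a net function, and $\phi_i$ is an activation function. With rational weights, linear net functions, and the activation $\sigma(z)=\min(1,\max(0,z))$, polynomial time gives the class P [16].

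Gavaldà and Siegelmann [7] showed that periodic activation functions, together with division, raise this power to PSPACE. Their Theorem 5.4 relates networks using the fractional part $\sigma_F$ to unit-cost RAMs, spending $O(t^2)$ network steps on $t$ RAM steps. Parallel power then comes from the theorem of Bertoni, Mauri, and Sabadini [5], with a further polynomial loss. Their Theorem 5.6 extends the simulation, with real weights and polynomial overhead, to *weakly invertible* periodic functions. These are infinitely differentiable on an interval whose values are each taken only once per period.

In Section 3 we state sharper forms of both theorems. The polynomial relation becomes a linear one, and it holds directly with threshold circuits and parallel RAMs. Weak invertibility is replaced by a condition at one point. For every function covered by [7], the simulation takes quadratic time and needs only rational weights.

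The closest earlier simulations of parallel computation have polynomial overhead. Pratt and Stockmeyer [13] simulate nondeterministic space $t$ on vector machines in time $O(t^2)$. Hartmanis and Simon [9] treat RAMs with multiplication and bitwise operations, and Trahan, Loui, and Ramachandran [18] treat parallel RAMs with such instructions. Networks with division and bitwise AND are studied in [2]. We know of no earlier characterization up to a constant factor, either for periodic networks or for the RAM of [5].

Section 4 contains the main construction. It simulates circuits on a machine that may round a number only when that number is already close to an integer. This restriction is what lets us use a periodic function that is known only near one point. The construction borrows several ideas:

- reading coefficients from the digits of a large integer, as in Shamir [15] and in [5];
- evaluating a polynomial from its value at one large point, due to Bshouty, Mansour, Schieber, and Tiwari (see [6, 12]);
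- the Fourier transform of Schönhage and Strassen [14];
- modulus-amplifying polynomials [4, 17], and their conversion to ordinary digits [8];
- Volkov's translation of logical formulas into operations on long integers [19]. His translation has bitwise AND and unrestricted integer division as primitives, and neither is available here.

In Section 5 we implement the restricted rounding with periodic neurons. Section 6 gives the negative results. One of them shows that division cannot be removed from networks with the fractional part, as asserted in [7, Corollary 5.7], unless PSPACE equals the counting hierarchy.

## 2 Preliminaries: Networks, Circuits, and Machines

A *time bound* is a time-constructible function $t(n)\ge 2n$. Languages are over $\{0,1\}$.

### 2.1 Networks

For a real function $f$, an *$f$-network* is a network of type $(\{\mathbb Q\text{-poly},\text{division}\},\{\sigma,f\})$ in the notation of [7]. Its net functions are quotients of polynomials with rational coefficients, and each activation function is $\sigma$ or $f$. The network must never divide by zero or leave the domain of $f$. Input and output use a data line and a validation line, as in [7, 16]. We write $\mathrm{NET}_f(t)$ for the class of languages decided by $f$-networks in time $O(t)$.

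The following routine lemma lets us describe networks by programs.

**Lemma 2.1** Consider a program with finitely many real registers, rational constants, the operations $+,-,\times,/,\sigma,f$, and jumps conditioned on registers that hold 0 or 1. On input $x$ it receives $|x|$ and the integer with binary expansion $1x$. If it runs in time $t$, then an $f$-network simulates it in time $O(|x|+t)$.

*Proof.* Store a real $z$ in three neurons $p,q\in[0,1]$ and $d\in(0,1]$, with $z=(p-q)/d$. The result of a field operation has the form $G/H$, where $G,H$ are fixed polynomials in the neurons and $H>0$. For a quotient, positivity is arranged by making the denominator a square. Store the result as $\sigma(\kappa G),\sigma(-\kappa G),\sigma(\kappa H)$, for a small rational $\kappa>0$.

A single neuron computes $y=\sigma(z)$ or $y=f(z)$. This value is stored by applying $\sigma$ to $y/(1+y^2)$, $-y/(1+y^2)$, and $1/(1+y^2)$.

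Binary neurons hold the program counter and select updates by multiplication. They also give every idle division the denominator 1, and every idle $f$-neuron a fixed argument in the domain of $f$. The two input registers are built while the input arrives, with one affine update per bit. ∎

A *rational spline* is a periodic function with rational period that is piecewise polynomial, with finitely many pieces per period. We require the breakpoints, the values at the breakpoints, and the coefficients to be rational. Continuity is not required. It is a *step function* if all its pieces are constant. The fractional part and the triangle wave are rational splines that are not step functions.

### 2.2 Circuits and Parallel Machines

A *threshold circuit* has NOT gates and unbounded fan-in AND, OR, and majority gates. Let $\mathrm{TC}(t)$ be the class of languages decided by uniform threshold circuits of depth $O(t)$ and size $2^{O(t)}$. Here *uniform* means that a Turing machine, given $1^n$ and gate numbers, decides gate types and connections in space $O(t(n))$. Repeated squaring of a configuration graph, and depth-first evaluation of a circuit, give the standard inclusions

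$$\mathrm{NSPACE}(t)\subseteq \mathrm{TC}(t)\subseteq \mathrm{DSPACE}(t^2). \tag{1}$$

A *$\mathrm{TC}^0$ function* is one computed by DLOGTIME-uniform threshold circuits of constant depth and polynomial size. These functions are closed under composition and under parallel application to polynomially many arguments. We use two known results.

**Fact 2.2** [3, 11] For every $\mathrm{TC}^0$ function, the output bits on inputs of length $N\ge2$ are defined by a fixed first-order formula with majority quantifiers. Variables range over $[N]=\{0,\dots,N-1\}$, and output positions are tuples of variables. The atomic relations are equality, $i+j=k$, $ij=k$, and "input bit $i$ is 1".

**Fact 2.3** [10] The following are $\mathrm{TC}^0$ functions: the sum and the product of a list of integers, integer division, and the recovery of an integer in binary from its residues modulo distinct primes of logarithmic length.

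The *unit-cost RAM* is that of [7, Definition 5.1]. It has addition, truncated subtraction, multiplication, integer division, a zero test, and indirect addressing. By a *PRAM* we mean a collection of such RAMs that also have bitwise Boolean operations. They run one program synchronously, know their own indices, and share a memory. Concurrent reads and writes are allowed, and the lowest-numbered writer wins.

## 3 The Power of Periodic Networks

Our first result replaces the polynomial relation in [7, Theorem 5.4] by an exact characterization.

**Theorem 3.1** Let $t$ be a time bound. In time $O(t)$, each of the following models decides exactly the languages in $\mathrm{TC}(t)$:

1. $f$-networks, where $f$ is any fixed rational spline other than a step function, for example $f=\sigma_F$.
2. Unit-cost RAMs, with or without a constant bound on the number of registers.
3. PRAMs with $2^{O(t)}$ processors.

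The second result concerns general periodic functions. Their periods may be irrational, and they need not be defined everywhere.

**Definition 3.2** A function $f$ has a *power law* at $a$ if there are reals $b$, $c\ne0$, $\alpha\ne0$, and $\delta>0$ such that

$$f(a+h)=b+c\,h^\alpha\bigl(1+O(h^\delta)\bigr)\qquad\text{as }h\to0^+ .$$

**Theorem 3.3** Let $f$ be periodic and let $t$ be a time bound.

1. If $f$ agrees with a nonconstant real polynomial on some interval, then $\mathrm{TC}(t)\subseteq\mathrm{NET}_f(t)$.
2. If $f$ has a power law at a rational point $a$, then $\mathrm{TC}(t)\subseteq\mathrm{NET}_f(t^2)$. The same holds for irrational $a$ if $a$ is allowed as a weight.

Nothing is assumed about $f$ on the rest of its period. In part 2, $f$ need not be continuous on any interval.

**Corollary 3.4** Let $f$ be periodic, and suppose that on some interval it is twice continuously differentiable and nonconstant. Then $f$-networks with rational weights simulate nondeterministic space $t$, and the machines of Theorem 3.1 running in time $t$, in time $O(t^2)$. In particular, they decide all of PSPACE in polynomial time.

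Indeed, $f'$ is nonzero at some rational point of the interval, and Taylor's formula gives a power law there. The corollary covers sine, tangent, and every weakly invertible function. The restriction on weights is significant: an arbitrary real weight can store the answers to all instances of a problem, for a periodic neuron to look up.

We derive both theorems from a result on an intermediate model. Write $\lfloor z\rceil$ for the integer nearest to $z$.

**Definition 3.5** Let $0<\eta\le1/4$. An *$\eta$-machine* has finitely many integer registers and receives its input as in Lemma 2.1. In one step it can load a constant, copy, add, subtract, multiply, or jump on zero. It can also compute $\lfloor a/b\rceil$ in one step, but this is permitted only when $b\ne0$ and $a/b$ is within $\eta$ of an integer.

**Theorem 3.6** For every $\eta\in(0,1/4]$ and every time bound $t$, each language in $\mathrm{TC}(t)$ is decided by an $\eta$-machine in time $O(t)$.

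## 4 Rounding Machines Simulate Circuits

The idea of the proof of Theorem 3.6 is to keep the values of all gates in one integer, as its residues modulo different primes. Three roundings suffice to replace each residue by a table entry and add up the entries. A constant number of such operations updates all the gates. The tables are encoded in a few very large constants, and we must first show how to build these in time $O(t)$.

Fix $\eta$; constants may depend on it. Put $a\operatorname{rem}b=a-b\lfloor a/b\rceil$. We repeatedly use the following observation, for $b\neq0$:

$$\text{if } a\equiv r \pmod b \text{ and } |r|\le\eta|b|, \text{ then } a\operatorname{rem}b \text{ is permitted and equals } r. \tag{2}$$

In particular, exact division is permitted. Throughout this section $s$ is a power of two known to the machine, and $N=2^s$. Raising a number to the power $N^c$ takes $cs$ squarings.

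### 4.1 Building Large Constants

We work with Laurent polynomials with integer coefficients in a fixed number of variables. Such a polynomial has *size at most $D$* if its exponents lie in $[-D,D]$ and the absolute values of its coefficients sum to at most $2^D$. We write $\mathrm{CT}_wF$ for the coefficient of $w^0$ in $F$.

Rationals are stored as unreduced pairs of integers. A *point* is a tuple of nonzero rationals. It has *height at most $B$* if all the integers representing it have absolute value at most $B$.

**Lemma 4.1** For each $k$ there is a power of two $c_k$ with the following property. Let $F$ have $k$ variables and size at most $D$. Suppose that the machine holds an integer $B\ge2$ and powers of two $D$ and $E\ge c_kD$.

1. If $F$ has no negative exponents, its value at any point of height at most $B$ is computable from $F(B^E,B^{E^2},\dots,B^{E^k})$ in $O(\log E)$ steps.
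2. If $w$ is the last variable, the value of $\mathrm{CT}_wF$ at any point $x$ of height at most $B$ is computable from $F(x,B^E)$ in $O(\log E)$ steps.

*Proof.* Write the coordinates of the point as $x_j=u_j/v_j$.

For part 1, let $Z_j=B^{E^j}$ and define the integers

$$V_j=(v_{j+1}\cdots v_k)^D\,F(Z_1,\dots,Z_j,x_{j+1},\dots,x_k),\qquad 0\le j\le k .$$

We are given $V_k$ and want $V_0$. We have

$$v_j^DV_j\equiv V_{j-1}\pmod{v_jZ_j-u_j}.$$

Here $|V_{j-1}|\le Z_{j-1}^{(k+1)D}$, while the modulus has absolute value at least $Z_{j-1}^E-B$. For large $c_k$, (2) therefore gives $V_{j-1}$ from $V_j$.

For part 2, let $W=B^E$ and $\Lambda=\prod_j(u_jv_j)^D$. The Laurent polynomial $G(w)=\Lambda F(x,w)$ has integer coefficients, whose absolute values sum to at most $2^DB^{2kD}\le\eta W$. Its negative powers contribute at most $\eta$ in absolute value to $G(W)$. Hence $\lfloor G(W)\rceil$ is permitted, and it is congruent modulo $W$ to the constant term of $G$. Obtain this term by (2), and attach the denominator $\Lambda$. ∎

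Call a family $(F_N)$ of Laurent polynomials of size $N^{O(1)}$ *fast* if, for every constant $c$, some $\eta$-machine evaluates $F_N$ at points of height at most $2^{N^c}$ in $O(s)$ steps. Fast families are closed under sums, products, and powers with exponent $N^c$. They are closed under substituting fast monomials for variables, and under replacing $N$ by $N^2$. By Lemma 4.1(2), they are also closed under taking constant terms.

**Lemma 4.2** The family $T_N(x,y,q)=\sum_{i,j\in[N]}x^iy^jq^{ij}$ is fast.

*Proof.* For every $M$,

$$
\begin{aligned}
T_{M^2}(x,y,q)=\mathrm{CT}_{u,v,w,z}\bigl[\,&T_M(xu,\,yw,\,q)\;T_M(x^Mv,\,w^{-1},\,q^M)\\
&\cdot T_M(u^{-1},\,y^Mz,\,q^M)\;T_M(v^{-1},\,z^{-1},\,q^{M^2})\,\bigr].
\end{aligned}\tag{3}
$$

To see this, note that the constant terms force the summation indices of the four factors to be $(i_0,j_0)$, $(i_1,j_0)$, $(i_0,j_1)$, and $(i_1,j_1)$. The resulting monomial is $x^iy^jq^{ij}$, with $i=i_0+Mi_1$ and $j=j_0+Mj_1$.

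Four recursive calls would be too slow, so we answer all four from one number. Let $M=2^m$. The polynomial $T_M$ has size at most $M^2$. With $E=c_3M^2$, call $T_M(B^E,B^{E^2},B^{E^3})$ the *$M$-key for $B$*. By Lemma 4.1(1), it gives $T_M$ at any point of height at most $B$ in $O(m)$ steps.

The $M^2$-key for $B$ is a value of $T_{M^2}$ at a point of height $B^{M^{O(1)}}$. The product in (3) has size $M^{O(1)}$. Four nested applications of Lemma 4.1(2) reduce the computation of this key to one value of that product. This in turn needs four values of $T_M$, at points of height at most $B^{M^d}$, where the integer $d$ is independent of $M$ and $B$. So the $M^2$-key for $B$ is computable in $O(m)$ steps from $B$ and the $M$-key for $B^{M^d}$.

Now set $B_N=2^{N^c}$, and $B_M=(B_{M^2})^{M^d}$ for $M=N^{1/2},N^{1/4},\dots,2$. Generating this sequence takes $O(s+s/2+\cdots)=O(s)$ steps. Generate it once to find $\beta=\lceil1/\eta\rceil B_2$. Generate it again, pushing its members on a stack held in one register in base $\beta$. By (2), each can be popped in constant time.

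Compute the 2-key for $B_2$ directly, and then the $M$-keys for $B_M$ in increasing order of $M$. This again takes $O(s)$ steps. The last key gives $T_N$ at the required point. ∎

An array $a:[N]^k\to\mathbb Z$ is *fast* if its generating polynomial $G_a(X)=\sum_i a(i)X_1^{i_1}\cdots X_k^{i_k}$ is fast. The all-ones array is fast, since $\sum_{i<N}X^i=\prod_{j<s}(1+X^{2^j})$. Fast arrays are closed under sums and differences, permuting indices, adding a dummy index, and summing over an index. They are also closed under entrywise products, because

$$G_{ab}(X)=\mathrm{CT}_W\,G_a(X_1W_1,\dots,X_kW_k)\,G_b(W_1^{-1},\dots,W_k^{-1}). \tag{4}$$

With $b$ the all-ones array, (4) deletes from any fast polynomial the terms whose exponent in $X$ lies outside $[N]^k$.

**Lemma 4.3** Let $a$ be a fast array with $0\le a(i)\le N^d$ for a constant $d$. Then the 0/1 array that marks the zeros of $a$ is fast.

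*Proof.* Let $b=N^d-a$. We raise each entry of $b$ to a high power, so that the entries with $a(i)=0$ dominate. Let $K=N^{c'}$, with $c'$ to be chosen. The polynomial

$$\widehat G(Y,q)=\sum_{i,j\in[N]^k}b(i)\,q^{(N-1)\,i\cdot j}\,Y^j=\mathrm{CT}_W\,G_b(W^{-1})\prod_{l=1}^kT_N(W_l,Y_l,q^{N-1})$$

is fast. Write $q^h=(q^{h_1},\dots,q^{h_k})$. Choose a constant $r$ with $N'=N^{2^r}\ge NK$. Then

$$\mathrm{CT}_Y\;\widehat G(Y,q)^K\prod_{l=1}^kT_{N'}(X_l,Y_l^{-1},q)=\sum_{h\in[N']^k}X^h\,\widehat G(q^h,q)^K .$$

Restrict this sum to $h\in[N]^k$ by (4), and call the resulting fast polynomial $H(X,q)$.

If $\zeta$ is a primitive $N$th root of unity, then $\widehat G(\zeta^h,\zeta)=N^kb(h)$ for $h\in[N]^k$. The minimal polynomial of $\zeta$ is $q^{N/2}+1$. Hence, in $\mathbb Z[X,q]$,

$$H(X,q)\equiv N^{kK}\sum_{h\in[N]^k}b(h)^KX^h\pmod{q^{N/2}+1}.$$

Let $x$ be a point of height at most $B=2^{N^c}$, and let $\Lambda$ be the product of the $N$th powers of its denominators. Evaluate the integer $\Lambda H(x,q)$ at $q=2^{N^{c''}}$. If $c''$ is large enough in terms of $c$ and $c'$, then (2) gives

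$$U=N^{kK}\sum_h b(h)^K\Lambda x^h .$$

The quotient $U/N^{(k+d)K}$ equals $\sum_h(1-a(h)/N^d)^K\Lambda x^h$. It differs from the integer $\Lambda\sum_{a(h)=0}x^h$ by at most $N^kB^{kN}e^{-K/N^d}$. This is at most $\eta$ when $c'$ is large enough in terms of $c,k,d$. One rounding completes the evaluation. ∎

**Lemma 4.4** If $G$ is a $\mathrm{TC}^0$ function, an $\eta$-machine computes the integer with binary expansion $G(1^N)$ in $O(s)$ steps.

*Proof.* We show by induction that, on input $1^N$, every formula as in Fact 2.2 has a fast truth table.

The input predicate is identically true. The tables of $i=j$, $i+j=k$, and $ij=k$ come from

$$\sum_{i<N}(XY)^i,\qquad \sum_{i<N}(XZ)^i\sum_{j<N}(YZ)^j,\qquad T_N(X,Y,Z),$$

restricted by (4). Repeated variables are handled by multiplying with the equality table and summing over an index. Negation is subtraction from 1, and conjunction is an entrywise product.

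For a quantifier over $j$ applied to $\varphi(i,j)$, form the fast array $\gamma(i)=\sum_j\varphi(i,j)$. Lemma 4.3 handles the existential quantifier, and therefore also the universal one. In particular, the table of $j<m$ is fast. Summing it over $j$ shows that the array $m\mapsto m$ is fast. For the majority quantifier, apply Lemma 4.3 to

$$(\gamma(i)-N/2-1-m)^2,$$

which is at most $N^4$, and sum over $m\in[N]$. The result is 1 if $\gamma(i)>N/2$ and 0 otherwise.

Finally, take the formula defining the bit of weight $2^{i_1+Ni_2+\cdots+N^{k-1}i_k}$ in $G(1^N)$. Evaluate its generating polynomial at $(2,2^N,\dots,2^{N^{k-1}})$. ∎

### 4.2 A Layer of Gates in Constant Time

Let $\Pi$ be a set of primes bounded by $N^{O(1)}$. Let $\tau(p,r)$ be natural numbers, for $p\in\Pi$ and $0\le r<p$. If $\Pi$ and the whole table $\tau$ are $\mathrm{TC}^0$ functions of $1^N$, we call

$$S(A)=\sum_{p\in\Pi}\tau(p,\,A\bmod p)$$

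a *residue sum*.

**Lemma 4.5** Let $S$ be a residue sum and $c$ a constant. After $O(s)$ steps of preprocessing, an $\eta$-machine computes $S(A)$ in constant time for every $0\le A<2^{N^c}$.

*Proof.* Choose $R$ of the form $2^{N^{O(1)}}$, and then an even $K$ of the form $N^{O(1)}$, such that

$$1+\sum_{p,r}\tau(p,r)\le\eta R,\qquad |\Pi|\,R\,2^{-K}\le\eta .$$

Put $Q=\prod_{p\in\Pi}p^K$ and $w(p,r)=\lceil\tau(p,r)p^K/R\rceil$. Define the integer polynomial

$$g(X)=\sum_{p,r}w(p,r)\,\frac{Q}{p^K}\,\bigl(1-(X-r)^{(p-1)K}\bigr)^K .$$

At $X=A$, the last factor is 1 modulo $p^K$ if $A\equiv r\pmod p$. Otherwise it is 0 modulo $p^K$, by Fermat's little theorem. Thus

$$g(A)\equiv Q\theta\pmod Q,\qquad\text{where}\quad\theta=\sum_p\frac{w(p,A\bmod p)}{p^K}.$$

The choice of $K$ gives $S(A)\le R\theta\le S(A)+\eta$. The choice of $R$ then gives $0\le\theta\le\eta$.

The polynomial $g$ has size $N^{O(1)}$. So there is a $Z$ of the form $2^{N^{O(1)}}$ with $1+|g(A)|\le\eta(Z-A)$ for all $A$ in the stated range. Let $C=g(Z)$. Since $C\equiv g(A)\pmod{Z-A}$, we obtain

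$$S(A)=\left\lfloor\frac{R\cdot\bigl((C\operatorname{rem}(Z-A))\operatorname{rem}Q\bigr)}{Q}\right\rceil ,$$

and all three roundings are permitted. By Fact 2.3, the natural numbers $R,Q,Z,C$ are $\mathrm{TC}^0$ functions of $1^N$. Lemma 4.4 computes them in $O(s)$ steps. ∎

**Lemma 4.6** Let $F$ be a $\mathrm{TC}^0$ function. After $O(s)$ steps of preprocessing, an $\eta$-machine evaluates $F$ in constant time on any $N$-bit string, with strings stored as integers.

*Proof.* An integer $A<2^N$ is determined by its residues modulo the first $N$ primes. By Fact 2.3, a uniform constant-depth threshold circuit computes $F(A)$ from the truth values of the statements $A\equiv r\pmod p$. Index its input gates by the pairs $(p,r)$, and regard each as an OR gate fed only by itself. We may assume that there are no repeated wires and that the output gates are distinct.

Suppose that the circuit has $L=N^{O(1)}$ gates. Give gate $v$ the $v$th prime $p_v$ above $L$, and let $e_v=\prod_{u\ne v}p_u^{\,p_v-1}$. Then $e_v$ is 1 modulo $p_v$ and 0 modulo every other $p_u$. Encode a 0/1 assignment $y$ to the gates by $\sum_vy_ve_v$.

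Consider four residue sums, in which all table entries not mentioned are zero.

1. Set $\tau(p,r)=e_{(p,r)}$ for the first $N$ primes. This maps $A$ to the code of an assignment that is correct on the input gates.
2. Set $\tau(p_u,1)=\sum_{v:\,u\text{ feeds }v}e_v$. Applied to a code, this gives a number whose residue modulo $p_v$ counts the predecessors of $v$ with value 1. The count is less than $p_v$.
3. Set $\tau(p_v,r)=e_v$ if gate $v$ outputs 1 when exactly $r$ of its predecessors are 1. This turns the counts into the code of the updated assignment.
4. Set $\tau(p_v,1)=2^j$ if $v$ is output gate number $j$. This reads the output from a code.

The primes are bounded by $N^{O(1)}$, and can be listed in $\mathrm{TC}^0$ by trial division and counting. So all four tables are $\mathrm{TC}^0$ functions of $1^N$, and all codes and counts have $N^{O(1)}$ bits. Apply the first sum, then the second and third once for each layer, and then the fourth. By Lemma 4.5 this takes constant time. ∎

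*Proof of Theorem 3.6.* The machine first computes $t=t(n)$ by simulating a Turing machine. It keeps the tapes as stacks in a constant base, large enough for (2) to permit popping. By counting, it then finds a power of two $s$ with $ct\le s<2ct$, for a large constant $c$.

Let $U$ be the Turing machine that describes the circuit. Its configurations, with the query included, have $O(t)$ bits. For large $c$, a string of $N=2^s$ bits has room for the input, the number $t$, a Boolean matrix indexed by configurations, the description of the circuit, and one bit per gate. Each of the following is a fixed $\mathrm{TC}^0$ function on such strings.

1. Write the adjacency matrix of the configuration graph of $U$, with loops. Each entry is a local test on two strings of $O(\log N)$ bits.
2. Replace the matrix by its Boolean square.
3. Taking the matrix as a reachability matrix, read off the answers of $U$ and write the description of the circuit. Give the input gates their values.
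4. Update every other gate from the current values of its predecessors.
5. Return the value of the output gate.

Preprocess these functions by Lemma 4.6, in $O(t)$ steps. Pack the input and $t$ into one integer, and apply the functions in order, repeating the second and the fourth $O(t)$ times each. This evaluates the circuit in $O(t)$ steps. ∎

## 5 Periodic Functions Simulate Rounding

Let $f$ have period $P$. If $y=kP+e$ with $k$ an integer, then $f(a+y)=f(a+e)$, however large $k$ is. When $e$ is small, we use this value to estimate $e$ and subtract it. The procedures below do not use $P$ as a constant. Applied to a rational close to $P$, they compute the period itself, and this is why rational weights suffice.

### 5.1 Polynomial Pieces

*Proof of Theorem 3.3(1).* Suppose that $f$ agrees on an interval with a polynomial of degree $d\ge1$. Let $g$ be the $(d-1)$st finite difference of $f$, with a sufficiently small rational step. Then $g$ has period $P$, and it is affine and nonconstant on some interval $[a-\rho,a+\rho]$ with $a$ and $\rho>0$ rational. Whenever $|y-kP|\le\rho$,

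$$kP=y-\rho\,\frac{g(a+y)-g(a)}{g(a+\rho)-g(a)} . \tag{5}$$

Applying (5) to a rational within $\rho$ of $P$ gives $P$ exactly.

Choose $\eta\le\min(1/4,\rho/P)$. To round a number $z$ that is within $\eta$ of an integer, apply (5) to $Pz$ and divide by $P$. To test an integer $z$ for zero, use $\sigma(z^2)$. Thus every step of an $\eta$-machine takes constant time. The claim follows from Theorem 3.6 and Lemma 2.1. ∎

*Proof of Theorem 3.1.* **Each model simulates the circuits.** For model 1 this is Theorem 3.3(1). A unit-cost RAM with finitely many registers simulates an $\eta$-machine with constant slowdown, keeping signs separately. So Theorem 3.6 covers model 2, and therefore model 3.

**The circuits simulate model 1.** All states of the network are rational. Keep them as unreduced fractions. One step multiplies their length by at most a constant, so all lengths are $2^{O(t)}$. A step consists of arithmetic operations, reduction modulo the rational period, and comparisons. By Fact 2.3 it is a $\mathrm{TC}^0$ function of the state and the current input bits. Stacking $O(t)$ copies of its circuit, and recording the output when it is validated, gives depth $O(t)$ and size $2^{O(t)}$. This circuit is uniform in space $O(t)$.

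**The circuits simulate models 2 and 3.** Again all numbers have $2^{O(t)}$ bits. Represent the memory by its initial contents and the list of all writes so far, with one slot for each time and processor. This list has $2^{O(t)}$ entries. To serve a read, compare its address with every entry in parallel, and select the latest matching write of highest priority. All other instructions are in $\mathrm{TC}^0$ by Fact 2.3. So one parallel step is a $\mathrm{TC}^0$ function, and we stack $O(t)$ copies as before. ∎

### 5.2 Power Laws

Under a power law we can only estimate $e$. However, a constant number of estimates doubles the number of correct digits.

**Lemma 5.1** Let $f$ have period $P$ and a power law at $a$. There are a constant $\rho>0$ and a program as in Lemma 2.1, with the additional constant $a$, that does the following. Given an integer $r\ge1$ and a real $y$ with $|y-kP|\le\rho$ for some integer $k$, it finds $y'$ with $|y'-kP|\le2^{-2^r}$ in $O(r)$ steps.

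*Proof.* Take $c,\alpha,\delta$ from Definition 3.2, and fix an integer $m$ with $(m-2)\delta\ge4$. Let $u>0$ be small, let $j\ge m$, and put $h=u^{j-2}$. For $|z|\le u^j$ we have $|z/h|\le u^2$ and $h^\delta\le u^4$. Therefore

$$
\begin{aligned}
f(a+h+z)-f(a+h)&=c\,h^\alpha\bigl((1+z/h)^\alpha-1+O(h^\delta)\bigr)\\
&=c\,\alpha\,h^\alpha u^2\bigl(z/u^j+O(u^2)\bigr),
\end{aligned}\tag{6}
$$

where the implied constants depend only on $f$ and $a$.

Suppose that $e=y-kP$ satisfies $|e|\le u^j$. Compute

$$\widehat e=u^j\,\frac{f(a+h+y)-f(a+h)}{f(a+h+u^j)-f(a+h)} .$$

By periodicity, $y$ may be replaced by $e$ in the numerator. By (6), the denominator is nonzero and $\widehat e=e+O(u^{j+2})$. The constants $c$ and $\alpha$ cancel, so the program does not need them. Hence there is a rational $u_0\in(0,1/2]$ such that $|e-\widehat e|\le u^{j+1}$ for all $u\le u_0$ and $j\ge m$.

One *round* replaces $y$ by $y-\widehat e$ for $j=m,\dots,2m-1$ in turn, and then replaces $u$ by $u^2$. A round takes constant time and preserves the condition $|y-kP|\le u^m$. Set $\rho=u_0^m$ and start with $u=u_0$. After $r$ rounds the error is at most $u_0^{m2^r}\le2^{-2^r}$. ∎

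*Proof of Theorem 3.3(2).* Choose $\eta\le\min(1/4,\rho/(2P))$, and take the $\eta$-machine given by Theorem 3.6. Its integers have absolute value at most $H=2^{2^r}$, where $r$ is a suitable constant multiple of $t$. We may assume that $H$ exceeds any fixed constant.

Our program first computes $r$ exactly. For this it uses the linear-time simulation of Turing machines from [16], which needs only $\sigma$. Let $\gamma=H^{-4}=2^{-2^{r+2}}$. Applying Lemma 5.1 to a rational close to $P$, the program finds $\widetilde P$ with $|\widetilde P-P|\le\gamma$.

*Cleaning a register.* Suppose that $\widetilde z$ is within $3\eta/2$ of an integer $z$, with $|z|\le H$. Then

$$|\widetilde P\widetilde z-Pz|\le\tfrac32\eta P+(H+1)\gamma\le\rho .$$

Apply Lemma 5.1 to $\widetilde P\widetilde z$ with target error $\gamma$, and divide by $\widetilde P$. This takes $O(t)$ steps. The result differs from $z$ by at most $(H+1)\gamma/\widetilde P\le\varepsilon$, where $\varepsilon=4H\gamma/P$.

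*Simulating an instruction.* We keep every register within $\varepsilon$ of its true value. A sum, difference, or product of two registers then has error at most $4H\varepsilon$. The same bound holds for a real quotient, because the true divisor has absolute value at least 1. Now

$$4H\varepsilon=\frac{16}{PH^2}\le\frac\eta2 .$$

For a rounding instruction, the true quotient is within $\eta$ of the required integer. So in every case the computed number is within $3\eta/2$ of the required integer, and cleaning restores the invariant.

*Testing for zero.* Since $\varepsilon\le1/4$, the value $\sigma(2\widetilde z^{\,2}-1/8)$ is exactly 0 if $z=0$, and exactly 1 otherwise.

There are $O(t)$ instructions, each costing $O(t)$ steps. Lemma 2.1 turns the program into a network. ∎

## 6 Limits of Periodicity

We now show that neither division nor some local condition on $f$ can be dispensed with. Let CH be the counting hierarchy $\mathrm{PP}\cup\mathrm{PP}^{\mathrm{PP}}\cup\cdots$. It is contained in PSPACE, and the containment is believed to be proper.

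**Theorem 6.1** In polynomial time, the following networks decide only languages in CH:

1. Networks with rational polynomial net functions, no division, and activations $\sigma$, $\sigma_F$, and the hard threshold.
2. $f$-networks, where the rational spline $f$ is a step function.
3. $f$-networks, for a certain continuous nonconstant periodic function $f$.

*Proof.* Allender, Bürgisser, Kjeldgaard-Pedersen, and Miltersen [1] prove that the sign and the bits of an integer given by a straight-line program over $+,-,\times$ can be computed in CH. As in their proof, a $\mathrm{TC}^0$ function of an exponentially long string with bits in CH again has bits in CH, since each layer of gates costs one more PP oracle.

By Fact 2.3, the following problem is therefore in CH: given rationals $z,z'$ by programs for their numerators and denominators, compare $z$ or $\sigma_F(z)$ with $z'$. We simulate each network in polynomial time with this fixed oracle, maintaining one straight-line program for all numerators and denominators. The oracle resolves $\sigma$ and the threshold. It remains to evaluate the periodic neurons.

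In case 1, all states lie in $[0,1]$, so every net function is bounded by a constant. A constant number of comparisons finds its integer part.

In case 2, comparing $\sigma_F(z/P)$ with the scaled breakpoints determines $f(z)$, which is one of finitely many rationals.

For case 3, put $\ell_k=2^{-3^k}$ and $C_0=[0,1/2]$. Obtain $C_{k+1}$ by replacing each interval of $C_k$ by its two end subintervals of length $\ell_{k+1}$. Let $\mu$ be the measure on $\bigcap_kC_k$ that gives mass $2^{-k}$ to each interval of $C_k$. Define $f(z)=\mu([0,z])$ on $[0,1/2]$, and extend $f$ to an even function of period 1. It is continuous and nonconstant.

The endpoints of the intervals of $C_k$ are multiples of $\ell_k$. A rational in $C_{k+1}$ with denominator $q$ lies within $\ell_k^3$ of such an endpoint. So either it equals that endpoint, or $q\ge\ell_k^{-2}$. Consequently, a rational in $[0,1/2]$ whose denominator has $b\geq 2$ bits is found to be an endpoint, or to lie in a removed gap, within $O(\log b)$ stages. Its image under $f$ is then a dyadic rational with $O(\log b)$ bits.

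Lengths therefore grow by at most a constant factor per network step, and $b=2^{O(t)}$ throughout. The endpoints met in the search have programs of length $O(t)$. So each evaluation of $f$ takes $O(t)$ oracle calls of polynomial length. ∎

**Notes:**

1. Corollary 5.7 of [7] asserts that division can be removed from $\sigma_F$-networks with polynomial overhead. By part 1, this would imply $\mathrm{CH}=\mathrm{PSPACE}$. The argument in [7] approximates quotients by polynomials, but polynomials in bounded states cannot supply the very large arguments that the periodic neurons need.
2. Theorems 3.1 and 6.1, with (1), give a dichotomy for rational splines. If some piece is nonconstant, polynomial time is exactly PSPACE. If every piece is constant, it lies within CH.

## 7 Conclusions

Up to constant factors, $t$ steps of a network with division and fractional part are worth $t$ layers of a threshold circuit of size $2^{O(t)}$. In particular, such networks recognize every context-sensitive language in linear time. The jumps of the activation function are not the source of this power. The continuous triangle wave has all of it, while the square wave stays within the counting hierarchy. What the simulation uses is the ability to measure a small displacement from a distant multiple of the period.

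For transcendental functions such as sine, we have proved only a quadratic simulation, and no matching upper bound. We do not know whether the overhead can be made linear for them, or whether polynomial-time sine networks with rational weights stay within PSPACE.
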